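\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\noindent{\large\bf Optimal Transport and Exact Magnification Laws for
Concave-Convex Self-Organizing Maps on Tori}

\bigskip\noindent
{\small\bf
We show that concave-convex learning leads to self-organizing maps (SOM) that
can be solved in more than one dimension. We assume periodic boundaries, a
gaussian neighborhood, and equal dimensions of lattice and data. The data
density $P$ is smooth and positive but otherwise arbitrary. In the plane, with
learning exponent $-1$, the continuum limit has exactly one ordered stationary
state up to lattice shifts. It is an optimal transport map, and its principal
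magnifications obey $\mu_1\mu_2(\mu_1+\mu_2)\propto P^2$. In any dimension
$d\ge2$, a matrix variant of the rule yields the optimal transport map onto the
density proportional to $P^\alpha$, for any chosen $\alpha>0$. For both rules,
the first with a neuron-dependent learning rate, we prove that online learning
started from the regular grid enters a small neighborhood of these states and
stays there forever. This holds with high probability if the neighborhood range
is small, the network is large, and the learning rates are small and decay
suitably.}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The self-organizing map (SOM; Kohonen, 1995) represents a data distribution by a
lattice of weight vectors. To interpret a trained map, one has to know how the
density $\rho$ of the weights depends on the density $P$ of the data. For a chain
of neurons and scalar data, the answer is the magnification law
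$\rho\propto P^{2/3}$ (Ritter \& Schulten, 1986). Its exponent can be changed by
localized, winner-relaxing, or concave-convex learning. Villmann and Claussen
(2006) placed these three methods in one framework and extended the last one to
real learning exponents $\xi$.

They also stressed the main gap of this theory: for the SOM, it covers only
one-dimensional and factorizing problems, whereas most maps in use are
two-dimensional. The gap concerns more than an exponent. On a line, an ordered
map is fixed by its weight density. In the plane, infinitely many ordered maps
share the same density, and one has to ask which map is learned.

In this article we answer this question for two learning rules, on a torus with
an arbitrary smooth positive density. The first is planar concave-convex learning
with $\xi=-1$. The second is a matrix variant for any dimension $d\ge2$. In both
cases the ordered stationary state of the continuum limit is unique up to shifts,
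and it is the gradient of a convex function. Thus the network finds an optimal
transport map from the lattice to its weight density, although no transport cost
appears in the rules. We then prove that the finite stochastic algorithm, started
from the regular grid and run with suitable parameters, comes close to this state
and remains close for all time. To our knowledge, no SOM in two or more dimensions
had been solved for general densities.

Section 2 gives the notation. Section 3 reviews earlier work and sets up the
continuum limit. The rules and results are presented in section 4 and discussed
in section 5. The longer proofs are in the appendixes.

\section{Basic Concepts and Notations}

Let $d\ge2$. Periodic means $\Z^d$-periodic, and $P$ is a positive $C^\infty$
probability density on $\R^d/\Z^d$. Neurons have positions $r\in A=n^{-1}\Z^d$
and weights $w_r\in\R^d$, with $w_{r+k}=w_r+k$ for $k\in\Z^d$. Hence there are
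$N=n^d$ distinct neurons. The winner for a stimulus $v$ is
$s=s(v)=\operatorname{argmin}_{r\in A}|v-w_r|$, with ties broken periodically.
The neighborhood function is $h_\sigma(r)=\sigma^{-d}g(r/\sigma)$, where $g$ is
the standard gaussian density. The range $\sigma$ is measured relative to the
whole map and corresponds to $n\sigma$ lattice spacings.

The vector power is $y^\xi=y|y|^{\xi-1}$. We consider rules of the form
\begin{equation}\label{rule}
\triangle w_r=\epsilon\,h_\sigma(s-r)\,K(F_r,F_s)\,(v-w_r)^\xi .
\end{equation}
Stimuli are drawn independently from $P$, and the contributions of all periodic
images of a stimulus are added. For $K=1$, this is concave-convex learning, and
for $K=1$, $\xi=1$, it is the usual SOM. The factor $K$ may depend on the local
slopes of the map,
\begin{equation}\label{slope}
F_r=\frac1{N\sigma^2}\sum_{r'\in A}h_\sigma(r'-r)\,(w_{r'}-w_r)(r'-r)^T ,
\end{equation}
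which are computed from the current weights alone.

An \emph{ordered map} is a smooth, orientation-preserving diffeomorphism $w$ of
$\R^d$ such that $w(r)-r$ is periodic. We write $X=w^{-1}$, $F=\nabla w$, and
$H=\nabla X$. The weight density is $\rho=\det H$. The singular values $\mu_i$ of
$H$ are the \emph{principal magnifications}. The density of wins on the lattice
is $Q=P(w)\det F$. We use the polar decomposition
\begin{equation}
F=SR,\qquad S=(FF^T)^{1/2},\qquad L=\tr S ,
\end{equation}
where $R$ is a rotation. Likewise, $S_r=(F_rF_r^T)^{1/2}$ and $L_r=\tr S_r$. The
divergence of a matrix is taken row by row, and $B:B'=\tr(B^TB')$. For periodic
functions on $A$ and $0<\theta\le1$, we put
\begin{equation}
|u|_\theta=\max_r|u_r|+\max_{r\ne r'}\frac{|u_r-u_{r'}|}{|r-r'|^\theta}.
\end{equation}

\section{Magnification and Optimal Transport}

\subsection{Known Magnification Laws.}
Table 1 lists the exponents $\alpha$ in $\rho\propto P^\alpha$ that have been
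derived for chains of neurons. Ritter and Schulten (1986) also obtained the
stationary equation of the planar SOM and solved it in special cases. Cottrell,
Fort, and Pag\`es (1998) survey the rigorous theory and its difficulties for
$d\ge2$. Magnification control in higher dimensions has been studied by
simulation. Mer\'enyi, Jain, and Villmann (2007) found that localized learning
misses the intended exponent. Claussen (2005) observed an output entropy close
to the maximum for winner-enhancing maps. Other rules aiming at equal winning
probabilities are described by van Hulle (2000).

\begin{table}[ht]
\caption{\small Magnification Exponents of One-Dimensional Maps.}
\begin{center}\small
\begin{tabular}{lcl}\hline
Learning rule & $\alpha$ & Reference\\\hline
Usual SOM & $2/3$ & Ritter and Schulten (1986)\\
Localized, rate $\propto P^m$ & $2(1+m)/3$ & Bauer, Der, and Herrmann (1996)\\
Winner relaxing, strength $\kappa$ & $2/(3+\kappa)$ & Claussen (2005)\\
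Concave-convex & $2/(2+\xi)$ & Zheng and Greenleaf (1996);\\
 & & Villmann and Claussen (2006)\\\hline
\end{tabular}\end{center}
\end{table}

\subsection{Transport Maps.}
We call $w=\nabla\psi$ a \emph{transport map} if $\psi-|r|^2/2$ is smooth and
periodic and $D^2\psi$ is positive definite. The regular grid $w(r)=r$ is an
example. A transport map is ordered, and its inverse is again a transport map.
Among all maps of the torus that carry the uniform density to the same $\rho$, it
is the unique minimizer of the mean squared distance between $r$ and $w(r)$
(Brenier, 1991; for the torus, Cordero-Erausquin, 1999).

Transport maps are long-time limits of parabolic Monge-Amp\`ere equations (Kim,
Streets, \& Warren, 2012; Kitagawa, 2012). Berman (2020) derived such an equation
from the Sinkhorn algorithm, which is designed to solve a transport problem. We
will obtain one from SOM learning.

\subsection{The Continuum Limit.}
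Let a learning step take the time $\tau=\sigma^{\xi+1}\epsilon$. For an ordered
map and $n\to\infty$, the winner becomes $X(v)$, and $F_r$ becomes
$\Gamma(r)=(h_\sigma*F)(r)$. A neuron with position $r$ and weight $x$ then has
the mean velocity
\begin{equation}\label{U}
U(r,x)=\sigma^{-\xi-1}\int_{\R^d}h_\sigma(X(v)-r)\,
K\big(\Gamma(r),\Gamma(X(v))\big)(v-x)^\xi P(v)\,dv .
\end{equation}
Put $V_\sigma[X](x)=U(X(x),x)$. In terms of the inverse map, the mean dynamics
$\partial_tw=U(r,w)$ reads
\begin{equation}\label{mean}
\partial_tX+\nabla X\,V_\sigma[X]=0 .
\end{equation}
With $Z=(X(x+\sigma y)-X(x))/\sigma$ and $G=\Gamma\circ X$, we have
\begin{align}
V_\sigma[X](x)&=\frac1\sigma\int g(Z)\,K\big(G(x),G(x+\sigma y)\big)\,
y^\xi P(x+\sigma y)\,dy,\label{V}\\
G(x)&=\int g(Z)\adj\nabla X(x+\sigma y)\,dy .\label{G}
\end{align}
Both are unchanged by a lattice shift, that is, by adding a constant to $X$.

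We need only $\xi=\pm1$ and factors $K$ that are smooth on invertible matrices.
The quantity $Z$ is smooth in $\sigma$, also at zero, and $|Z|\ge c|y|$. The
substitution $y\to-y$ shows that the integral in equation \ref{V} is odd in
$\sigma$. Hence $V_\sigma[X]$ is a smooth, even function of $\sigma$ near zero.
We call $\partial_tw=V_0[X]\circ w$ the \emph{continuum limit}. Its relation to
the algorithm is proved in appendixes C and D. To compute it, we substitute $z=Z$
and use
\[
\Gamma=F+O(\sigma^2),\qquad
w(r+\sigma z)-w(r)=\sigma F(r+\tfrac\sigma2z)z+O(\sigma^3|z|^3).
\]
This gives
\begin{equation}\label{V0}
V_0(w(r))=\frac d{d\sigma}\Big|_{\sigma=0}\int g(z)\,K\big(F(r),F(r+\sigma z)\big)
\big(F(r+\tfrac\sigma2z)z\big)^\xi Q(r+\sigma z)\,dz .
\end{equation}

\section{Solvable Maps in Two and More Dimensions}

\subsection{Concave-Convex Learning in the Plane.}
For $K=1$, equation \ref{V0} equals
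\begin{equation}\label{Axi}
\Sigma\,\nabla Q+\tfrac12Q\Div\Sigma,\qquad
\Sigma=\int g(z)\,(Fz)^\xi z^T\,dz .
\end{equation}
Let $d=2$ and $\xi=-1$. In an eigenbasis of $S$, with eigenvalues $s_1,s_2$, the
elementary integral
\[
\frac1{2\pi}\int_0^{2\pi}
\frac{s_1\cos^2\vartheta\;d\vartheta}{s_1^2\cos^2\vartheta+s_2^2\sin^2\vartheta}
=\frac1{s_1+s_2}
\]
shows that
\begin{equation}\label{iso}
\Sigma=R/L .
\end{equation}
Thus $\Sigma$ is a multiple of a rotation, however anisotropic the map is. This
identity is the reason for solvability. We define
\begin{equation}
\text{\bf rule I:}\qquad d=2,\qquad \xi=-1,\qquad K=\sqrt{L_r}.
\end{equation}
The factor $\sqrt{L_r}$ is a learning rate of the updated neuron and does not
depend on the stimulus. Rule I therefore has the same ordered stationary states
as unmodified concave-convex learning with $\xi=-1$. Multiplying equation
\ref{Axi} by $\sqrt L$, we find the continuum limit
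\begin{equation}\label{pde}
\partial_tw=R\,\nabla q+\tfrac12q\Div R=\frac1{2q}\Div(q^2R),
\end{equation}
with $q=Q/\sqrt L$.

\subsection{Matrix Learning in Any Dimension.}
Concave-convex learning with $\xi=0$ divides the learning shift by its length.
We divide it instead by the local stretch matrix, and we add a localized learning
rate. For a chosen $\alpha>0$, define
\begin{equation}
\text{\bf rule II:}\qquad \xi=1,\qquad
K=(\det S_s)^{1/\alpha-1}\,\frac{S_r^{-1}+S_s^{-1}}2 ,
\end{equation}
with $K=0$ if one of the matrices is singular. To first order in $\sigma$, the
average of the two inverses is $S^{-1}(r+\frac\sigma2z)$. To this order, the
integrand of equation \ref{V0} is therefore
$g(z)R(r+\frac\sigma2z)z\;q(r+\sigma z)$, with $q=P(w)(\det F)^{1/\alpha}$. We
obtain equation \ref{pde} again.

For both rules, at a map with $R=I$,
\begin{equation}\label{q}
q=Pe^{-\Phi(H)},\qquad \Phi(H)=p\log\det H+p'\log\tr H .
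\end{equation}
Here $(p,p')=(\frac12,\frac12)$ for rule I, because $\tr F=\tr H/\det H$ in the
plane, and $(p,p')=(1/\alpha,0)$ for rule II.

\subsection{The Stationary State.}

\begin{theorem}
Let $P$ be smooth, positive, and periodic, and consider rule I or rule II. There
is a transport map $w^*$ such that the ordered stationary states of the continuum
limit \ref{pde} are exactly the shifts $w^*(\cdot+b)$, $b\in\R^d$. For rule I,
and thus for unmodified planar concave-convex learning with $\xi=-1$, it is the
unique transport map with
\begin{equation}\label{law}
\mu_1\mu_2(\mu_1+\mu_2)\propto P^2 .
\end{equation}
For rule II, it is the optimal transport map from the uniform density to
\begin{equation}
\rho=P^\alpha\Big/\int P^\alpha .
\end{equation}
\end{theorem}

The proof is given in appendix A. The density need not factorize or be close to
uniform. Equation \ref{law} can also be written as
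\begin{equation}
\rho\propto P^{4/3}\Big(\sqrt{\mu_1/\mu_2}+\sqrt{\mu_2/\mu_1}\Big)^{-2/3}.
\end{equation}
The planar law is thus a power law with an explicit correction for local
anisotropy. Its exponent $4/3$ differs from the value $2$ that the
one-dimensional formula gives at $\xi=-1$.

\subsection{Online Learning.}
Let step $j$ use a deterministic rate $\epsilon_j>0$, and put
$t_j=\sigma^{\xi+1}\sum_{i<j}\epsilon_i$.

\begin{theorem}
Let $P$ and the rule be as in theorem 1. Let the initial weights be $w^0(r)$ for
a transport map $w^0$, for example the regular grid. There are
$C,c,\sigma_0>0$, depending only on $P$, $w^0$, and the rule, with the following
property. For $0<\sigma\le\sigma_0$ and $n\ge n_0(\sigma)$, there is a constant
$C'$ such that for all rates with $\sum_j\epsilon_j=\infty$, with probability at
least $1-C'\sum_j\epsilon_j^{3/2}$,
\begin{equation}\label{main}
\inf_{b\in\R^d}\big|w(j)-w^*(\cdot+b)\big|_1\le C\,(e^{-ct_j}+\sigma^2)
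\qquad\text{for all }j\ge0 .
\end{equation}
\end{theorem}

The proof occupies appendixes B to D. The rates $\epsilon_j=\epsilon_0/(j+1)$,
with small $\epsilon_0$, bring the probability arbitrarily close to one. The norm
in equation \ref{main} controls difference quotients between adjacent neurons, so
we also obtain the winning probability $\pi_r$ of every single neuron.

\begin{corollary}
On the event of theorem 2, once $\eta=e^{-ct_j}+\sigma^2$ is sufficiently small,
\[
N\pi_r=\frac{P(w_r)}{\rho(w_r)}\,(1+O(\eta))\qquad\text{for all }r ,
\]
where $\rho$ is the weight density of $w^*$. For rule II with $\alpha=1$, the
output entropy is therefore $-\sum_r\pi_r\log\pi_r=\log N-O(\eta^2)$.
\end{corollary}

\begin{proof}
We may assume $1/n\le\sigma^2$. By equation \ref{main},
$|w_{r'}-w_r|\ge c|r'-r|$, and every point lies within $C/n$ of a weight. The
receptive field of $r$ is therefore determined by the neurons with
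$|r'-r|\le C/n$. For these,
\[
n(w_{r'}-w_r)=F\,n(r'-r)+O(\eta),\qquad F=\nabla w^*(r+b).
\]
After centering and scaling by $n$, the field lies between the multiples
$1\pm C\eta$ of the Voronoi cell of $F\Z^d$, whose volume is $\det F$. This proves
the first claim. The second follows from
$\sum\pi_r\log(N\pi_r)\le N^{-1}\sum(N\pi_r-1)^2$.
\end{proof}

\section{Discussion}

Table 2 collects the results. They determine the whole learned map, and the
magnification follows from it. Neither rule uses an estimate of $P$. If $P$ is
known, the localized rate $P(v)^m$ can be added. It replaces $P$ by $P^{1+m}$ in
the mean step and leaves the proofs of both theorems unchanged. Rule II then has
the exponent $\alpha(1+m)$, which may be negative.

\begin{table}[ht]
\caption{\small Ordered Stationary States of the Continuum Limit on the Torus.}
\begin{center}\small
\begin{tabular}{lccc}\hline
Learning rule & Dimension & Map & Magnification law\\\hline
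Concave-convex, $\xi=-1$ & $d=2$ & $\nabla\psi$, $\psi$ convex &
$\mu_1\mu_2(\mu_1+\mu_2)\propto P^2$\\
Matrix learning & $d\ge2$ & $\nabla\psi$, $\psi$ convex &
$\rho\propto P^\alpha$\\\hline
\end{tabular}\end{center}
\end{table}

Part of the planar result is local. If $R$ is the rotation by the angle
$\vartheta$, then $\Div(q^2R)=0$ is the Cauchy-Riemann system for
$q^2e^{i\vartheta}$. On any domain, the logarithm of
$P^2/(\mu_1\mu_2(\mu_1+\mu_2))$ is therefore a harmonic function of the lattice
position in a stationary state.

Several questions remain open. We have not treated the boundary layers of a
nonperiodic lattice, data of higher dimension than the lattice, or ordering from
random initial weights. Theorem 2 allows the shift $b$ to drift, and it gives no
practical bounds for $n_0$ and $C'$. For the planar rule, it needs the rate
$\sqrt{L_r}$, whereas theorem 1 does not. Finally, the usual SOM has $\Sigma=F$
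in place of equation \ref{iso}, and our solution does not apply to it.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Appendix A: The Monge-Amp\`ere Flow and Proof of Theorem 1}

If $X=\nabla\varphi$ is a transport map, then $R=I$, and equation \ref{pde} gives
$\nabla X\,V_0[X]=H\nabla_rq=\nabla_xq$. Hence $X=\nabla\varphi$ follows the
continuum limit whenever
\begin{equation}\label{MA}
\partial_t\varphi=-q,\qquad q=P(x)\,e^{-\Phi(D^2\varphi)} .
\end{equation}
For $p=1$, $p'=0$, this is the parabolic Monge-Amp\`ere equation of Krylov
(1976). The next proof follows the usual scheme for such flows (Cao, 1985). For
the Evans-Krylov, Schauder, and Krylov-Safonov estimates, see Lieberman (1996).

\begin{lemma}\label{flow}
Let $p>0$ and $p'\ge0$. From any transport map, equation \ref{MA} has a global
smooth solution with $cI\le D^2\varphi\le CI$. Its gradient converges
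exponentially, in every $C^k$, to a transport map with constant $q$. There is
only one transport map with constant $q$.
\end{lemma}

\begin{proof}
The function $\Phi$ is concave, with $\Phi'=pH^{-1}+p'I/\tr H>0$. So the equation
is parabolic and solvable for a short time. Let
$\mathcal P=\partial_t-q\,\Phi':D^2$. Differentiation in $t$ gives
$\mathcal Pq=0$, so $q$ stays between its initial extremes. By concavity,
\[
\partial_t\Delta\varphi=-\Delta q\le-q\,\Delta\log q
\le-q\,\Delta\log P+q\,\Phi':D^2\Delta\varphi ,
\]
that is, $\mathcal P\Delta\varphi\le C$. Let $u$ be $\varphi-|x|^2/2$ minus its
spatial mean. It is periodic with $D^2u\ge-I$, and hence bounded. Moreover,
\[
\mathcal Pu=-q+\textstyle\int q-q\,(pd+p')+q\tr\Phi'\ge c\tr H^{-1}-C .
\]
If $\Delta\varphi-u$ attains its maximum over a time interval $[0,t]$ at a
positive time, then $\mathcal P(\Delta\varphi-u)\ge0$ there, so $\tr H^{-1}\le C$
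at that point. Since $\Phi(H)=\log(P/q)$ is bounded, also $H\le CI$ there. It
follows that $\Delta\varphi\le C$ everywhere. The bound on $\Phi(H)$ then gives
$H\ge cI$. All constants are independent of $t$.

Equation \ref{MA} is now uniformly parabolic, and its right side is concave in
$D^2\varphi$. The Evans-Krylov and Schauder estimates bound all derivatives of
$H$ uniformly in time, so the solution is global. The Krylov-Safonov Harnack
inequality, applied to $\mathcal Pq=0$ on the torus, shows that the oscillation
of $q$ decays exponentially. By interpolation, so does
$\partial_t\nabla\varphi=-\nabla q$ in every $C^k$.

Suppose $\varphi_1,\varphi_2$ have constant values $q_1,q_2$. Comparing the
equations at a maximum and at a minimum of $\varphi_1-\varphi_2$ gives
$q_1=q_2$. The strong maximum principle then shows that $\varphi_1-\varphi_2$ is
constant.
\end{proof}

Let $w^*$ be the inverse of this limit. It and its shifts are stationary, and
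equation \ref{q} gives the two magnification laws. It remains to exclude other
ordered stationary states. We adapt the argument of Serre (2018, theorem 2.1) for
divergence-free positive tensors.

Let $w$ be ordered, with $\Div(aR)=0$ and $a=q^2$. Put
$\mathcal I=\int a^{d/(d-1)}dr$, where all integrals are over the torus. Then
$\tilde P=\big(a^{d/(d-1)}/(\mathcal I\det F)\big)\circ X$ is a smooth positive
probability density. Lemma \ref{flow}, with $p=1$ and $p'=0$, provides a
transport map $\nabla\chi$ with $\det D^2\chi=\tilde P$. The constant of
proportionality is one because both sides have integral one.

The map $Y=\nabla\chi\circ w$ differs from the identity by a periodic function,
so $\int aR:\nabla Y=\int a\tr R$. By the inequality of arithmetic and geometric
means,
\[
R:\nabla Y=\tr\big(D^2\chi(w)\,S\big)\ge d\,\big(\tilde P(w)\det F\big)^{1/d}
=d\,a^{1/(d-1)}\mathcal I^{-1/d}.
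\]
Multiplying by $a$, integrating, and using H\"older's inequality last, we get
\begin{equation}
d\,\mathcal I^{(d-1)/d}\le\int a\tr R\le d\int a\le d\,\mathcal I^{(d-1)/d}.
\end{equation}
Equality holds throughout, so $R=I$ and $q$ is constant. Thus $\nabla X$ is
symmetric and positive definite, and $X$ is a transport map plus a constant. The
uniqueness in lemma \ref{flow} completes the proof of theorem 1.

\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Appendix B: Linear Stability}

For $\sigma>0$, learning need not preserve transport maps. We therefore need
stability under arbitrary perturbations, at all wavelengths. We begin with affine
maps.

\begin{lemma}\label{symbol}
Let $\sigma=1$, let $P$ be constant, and let $w=Fr$ with $F$ symmetric and
positive definite. To first order, the perturbation $\zeta e^{ik\cdot r}$ of $w$
produces the velocity $-q\,\mathcal A(k)\zeta e^{ik\cdot r}$, where:
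\begin{enumerate}
\item $\mathcal A(k)$ is real and has positive eigenvalues for $k\ne0$.
\item $\mathcal A(k)=\mathcal A_2(k)+O(|k|^4)$, where $\mathcal A_2$ is quadratic
and has positive eigenvalues for $k\ne0$.
\item $\mathcal A(k)\to F^{-1}$ as $|k|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Rule I.} The variation of $K$ multiplies the unperturbed integral, which
vanishes. A perturbation $u$ of $w$ changes $Z$, at $x=w(r)$ and fixed $y=Fz$, by
$F^{-1}(u(r)-u(r+z))$. Since $\nabla g=-zg$, equation \ref{V} gives
\[
\mathcal A(k)=L\,F\Big[\int g(z)\,\frac{zz^T}{|Fz|^2}\,(1-\cos k\cdot z)\,dz\Big]F^{-1}.
\]
The bracket and its quadratic Taylor term are positive definite. The limit at
infinity follows from equation \ref{iso}.

\emph{Rule II.} The velocity is
\[
\int g(z)\,K(\Gamma(r),\Gamma(r+z))\,(w(r+z)-w(r))\,Q(r+z)\,dz .
\]
Put $\gamma=e^{-|k|^2/2}$. The variation of $\Gamma$ has the amplitude
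$i\gamma\zeta k^T$. That of its rotation factor has the amplitude
$i\gamma\Omega_\zeta$, where the antisymmetric matrix $\Omega_\zeta$ solves
$F\Omega_\zeta+\Omega_\zeta F=\zeta k^T-k\zeta^T$. Define
$B\zeta=\Omega_\zeta k$. For real vectors,
\[
\zeta'\cdot B\zeta=\tfrac12\,\Omega_\zeta:(F\Omega_{\zeta'}+\Omega_{\zeta'}F).
\]
So $B$ is symmetric and positive semidefinite, with kernel $\R k$.

We use $\int gze^{ik\cdot z}dz=i\gamma k$ and
$\delta(S^{-1})F=\delta R-F^{-1}\delta\Gamma$. The two determinants contribute
$\gamma(1+(p-1)\gamma)kk^TF^{-1}$ to $\mathcal A$. The weight difference
contributes $(1-\gamma)F^{-1}$. The inverse stretch matrices contribute
$\frac12\gamma^2(B-|k|^2F^{-1})$. Put
\[
\beta_1=\gamma(1-\gamma+p\gamma),\qquad
\beta_2=1-\gamma-\tfrac12|k|^2\gamma^2 .
\]
Both are positive for $k\ne0$, since $1-e^{-x}>xe^{-2x}$ for $x>0$. Because
$k^TB=0$, the sum factorizes:
\begin{equation}
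\mathcal A(k)=\big(\beta_1kk^T+\beta_2I\big)
\Big(F^{-1}+\frac{\gamma^2}{2\beta_2}B\Big).
\end{equation}
A product of two positive definite matrices has positive eigenvalues. Further,
$\beta_2=O(|k|^4)$, so $\mathcal A_2=p\,kk^TF^{-1}+\frac12B$. This matrix is
block triangular for $\R k\oplus k^\perp$, with the positive diagonal blocks
$p\,k\cdot F^{-1}k$ and $\frac12B|_{k^\perp}$. The third claim follows from the
decay of $\gamma$.
\end{proof}

From now on, $X_0(t)=\nabla\varphi(t)$ is the solution from lemma \ref{flow} with
$X_0(0)=(w^0)^{-1}$. Let $\bar X=X_0+\sigma^2X_1+\dots$ be a finite sum whose
periodic corrections are bounded in every $C^k$, together with their time
derivatives. Consider the linearization
$\mathcal Le=\nabla\bar X\,DV_\sigma[\bar X]e$.

A perturbation $e$ of $\bar X$ changes $w$ by $-F\,(e\circ w)$. Consequently,
\begin{align*}
\sigma\,\delta Z&=e(x+\sigma y)-e(x),\\
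\sigma\,\delta G&=-\int g(Z)\adj\nabla\bar X(x+\sigma y)\,e(x+\sigma y)\,Z^Tdy
+\sigma\,(e(x)\cdot\nabla)\Gamma(\bar X(x)).
\end{align*}
We insert these into equation \ref{V} and take $e=\zeta e^{ik\cdot x}$. This
yields
\begin{equation}\label{a}
\mathcal Le=\sigma^{-2}a(t,x,\sigma k,\sigma)\,e,\qquad
|\partial_\eta^\beta a(t,x,\eta,\sigma)|\le C_\beta\langle\eta\rangle^{-|\beta|},
\end{equation}
where $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. The same bounds hold for the
derivatives in $x$ and $\sigma$. Indeed, $\eta$ enters only through Fourier
transforms in $y$ of Schwartz functions and of Schwartz functions times $y^\xi$,
and these are symbols of negative order.

Since $\mathcal L$ annihilates constants, $a$ vanishes at $\eta=0$. Setting
$\sigma=0$ freezes all coefficients at $x$, so
\begin{equation}\label{a0}
a_0(t,x,\eta):=a(t,x,\eta,0)=q\,H\mathcal A(F\eta)F,\qquad H=F^{-1}=\nabla X_0(t,x).
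\end{equation}
Let $\mathcal M(t)$ be the linearization of $X\mapsto\nabla X\,V_0[X]$ at
$X_0(t)$. It is a second-order operator, and its principal symbol is the
quadratic part of $a_0$. By lemma \ref{symbol}, the system
$\partial_t+\mathcal M$ is uniformly parabolic in the sense of Petrovskii (see
Friedman, 1964, chap.~9).

\begin{lemma}\label{decay}
Modulo constants, the evolution operator of $\partial_te+\mathcal M(t)e=0$ from
time $t_0$ to time $t$ has norm at most $Ce^{-c(t-t_0)}$ in each Sobolev space
$H^m$, $m\ge0$.
\end{lemma}

\begin{proof}
The coefficients converge in every $C^k$ to those of the linearization
$\mathcal M_\infty$ at $(w^*)^{-1}$. So the evolution over $[t,t+T]$ converges in
norm to $e^{-T\mathcal M_\infty}$ as $t\to\infty$, and it suffices to treat
$\mathcal M_\infty$. Its semigroup is analytic and its resolvent is compact. We
therefore have to show that
\[
\omega e=-\mathcal M_\infty e+b,\qquad \operatorname{Re}\omega\ge0,\qquad
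b\text{ constant},
\]
forces $e$ to be constant.

Put $u=-F\,(e\circ w^*)$, and let the antisymmetric matrix $\Omega$ be the
resulting variation of $R$. At $w^*$, $q$ is constant and $R=I$. So equation
\ref{pde} gives
\[
\omega u=\nabla\delta q+\tfrac12q\Div\Omega-Fb .
\]
If $\omega\ne0$, we remove $b$ by adding a constant to $e$. If $\omega=0$,
integration gives $b=0$. From $\nabla u=\delta S+F\Omega$, we get
\begin{equation}\label{twist}
\int u\cdot\Div\bar\Omega=-\int|F^{1/2}\Omega|^2 .
\end{equation}
Also, $\Div\bar\Omega$ is orthogonal to gradients, by antisymmetry. Hence
\[
\omega\int|F^{1/2}\Omega|^2+\frac q2\int|\Div\Omega|^2=0 .
\]
The real part gives $\Div\Omega=0$, and then equation \ref{twist} gives
$\Omega=0$.

Thus $u=\nabla\phi$ on $\R^d$, and $e=-\nabla(\phi\circ X)$. We can therefore
write $e$ as $\nabla\chi$ plus a constant, with periodic $\chi$. Linearizing
equation \ref{MA} gives $\omega\chi=q\,\Phi':D^2\chi+\text{const}$. Up to a
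function of $t$, $e^{\omega t}\chi$ thus solves a scalar uniformly parabolic
equation. Its oscillation tends to zero, by the Harnack inequality for its real
and imaginary parts. Since $\operatorname{Re}\omega\ge0$, $\chi$ is constant.
\end{proof}

\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Appendix C: Finite Neighborhood Range}

In this appendix we work modulo lattice shifts. We write $\|e\|_m$ for the
$H^m$ norm of $e$ minus its mean, and we remove the mean from all evolution
equations. The index $m$ is fixed and large, depending only on $d$. All constants
are independent of $\sigma$ and $t$.

\begin{lemma}\label{tube}
There are $\nu,T_0,C>0$ and, for small $\sigma$, a curve $\bar X(t)$ with
$\bar X(0)=X_0(0)$ and the following property. If
$\|X(t_0)-\bar X(t_0)\|_m\le\sigma^{\nu+2}$, then the solution of equation
\ref{mean} exists for all $t\ge t_0$ and satisfies
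$\|X(t)-X_0(t)\|_m\le C\sigma^2$. For $t\ge t_0+T_0$, it also satisfies
$\|X(t)-\bar X(t)\|_m\le\frac12\sigma^{\nu+2}$.
\end{lemma}

\begin{proof}
Following Strang (1964), we construct an approximate solution so accurate that
crude bounds suffice for the nonlinear terms.

\emph{Step 1: Nonlinear terms.} On a fixed small ball around $X_0(t)$, the map
$V_\sigma:H^m\to H^m$ has first and second derivatives bounded by
$C\sigma^{-\nu}$, for some $\nu=\nu(m,d)$. To see this, write
\[
\Gamma(r)=\int h_\sigma(X(v)-r)\adj\nabla X(v)\,dv .
\]
This depends smoothly on $X\in C^1$, with values in any $C^k$ and bounds
polynomial in $1/\sigma$. By equation \ref{G}, $G=\Gamma\circ X$ stays uniformly
close to $(\nabla X_0)^{-1}$, where $K$ is smooth. For fixed $y$, the integrand
of equation \ref{V} consists of translations, products, and compositions with
smooth functions, all of which act smoothly on the algebra $H^m$. The resulting
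bounds contain the integrable factor $|y|^\xi e^{-c|y|^2}$.

The same holds in $H^{m-1}$. The usual iteration for transport equations
therefore solves equation \ref{mean} as long as $X$ stays in this ball.

\emph{Step 2: Approximate solution.} We insert
$\bar X=X_0+\sigma^2X_1+\dots+\sigma^{2l}X_l$ into equation \ref{mean} and expand
in $\sigma^2$. This gives equations $\partial_tX_i+\mathcal MX_i=f_i$, where
$f_i$ depends only on earlier terms. We solve them with $X_i(0)=0$. By lemma
\ref{decay}, each $X_i$ is bounded in every $C^k$ for all time. For
$2l+2\ge\nu+3$, the residual is $O(\sigma^{\nu+3})$.

Let $e=X-\bar X$, and assume for now that $\|e\|_m\le\sigma^{\nu+1}$. By step 1,
$V=V_\sigma[X]$ is within $C\sigma$ of $V_0[X_0]$ in $H^m$, and
\begin{equation}\label{err}
\partial_te+(V\cdot\nabla)e+\mathcal Le=\mathcal R,\qquad
\|\mathcal R\|_m\le C\sigma\|e\|_m+C\sigma^{\nu+3}.
\end{equation}

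\emph{Step 3: Energy estimate.} Put
$\lambda(k)=\langle k\rangle/\langle\sigma k\rangle\ge1$, and let $\Lambda$ be
the corresponding Fourier multiplier. We say that a symbol has weight $\lambda^i$
if its derivatives $\partial_x^{\beta'}\partial_k^\beta$ are
$O(\lambda^i\langle k\rangle^{-|\beta|})$, uniformly in $\sigma$ and $t$. Since
$\lambda(k+k')\le C\lambda(k)\langle k'\rangle^2$, the pseudodifferential
calculus applies uniformly (H\"ormander, 1985, chap.~18). Operators of weight $1$
are bounded on $L^2$. Products and adjoints have the pointwise products and
adjoints as symbols, up to errors smaller by a factor $\langle k\rangle^{-1}$.

Let $b=a_0\langle\eta\rangle^2/|\eta|^2$ at $\eta=\sigma k$. For $|k|\le1$, we
join $b$ to $I$ by a smooth convex combination, with $b=I$ near $k=0$. By
equations \ref{a} and \ref{a0} and lemma \ref{symbol}, $b$ has weight $1$, and it
ranges in a compact set of matrices with positive eigenvalues. The symbol
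$(a-a_0)/\sigma$ has order zero and vanishes at $\eta=0$. Hence the symbol of
$\mathcal L$ is $\lambda^2b$ plus a term of weight $\lambda$. The same is true of
$\mathcal L'=\langle D\rangle^m\mathcal L\langle D\rangle^{-m}$, because
$\lambda^2/\langle k\rangle\le\lambda$.

The matrix $\Theta=\int_0^\infty e^{-ub^T}e^{-ub}du$ has weight $1$. It satisfies
$\Theta b+b^T\Theta=I$ and $\Theta\ge2c_0I$ for some $c_0>0$. Let $\mathcal B$ be
the operator with symbol $(\Theta-c_0I)^{1/2}$, and put
$\mathcal S=c_0+\mathcal B^*\mathcal B$. Then $c_0\le\mathcal S\le C$, the
derivative $\partial_t\mathcal S$ is bounded, and
$\mathcal S\mathcal L'+\mathcal L'^*\mathcal S-\Lambda^2$ has weight $\lambda$.

Put $f=\langle D\rangle^me$ and $E=\langle\mathcal Sf,f\rangle$, which is
comparable to $\|e\|_m^2$. The transport term contributes at most $C\|f\|^2$ to
$E'$. Indeed, its commutator with $\langle D\rangle^m$ is controlled by the
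Kato-Ponce estimate, and
$\mathcal S(V\cdot\nabla)+(V\cdot\nabla)^*\mathcal S$ is bounded on $L^2$ because
$V\cdot\nabla$ acts as a scalar (Taylor, 1991). The latter bound uses finitely
many derivatives of $V$, which $H^m$ controls for large $m$. Removing the mean
also costs at most $C\|f\|^2$. Altogether,
\[
E'\le-\tfrac12\|\Lambda f\|^2+C\|f\|^2+C\sigma^{2\nu+6}.
\]
We have $\lambda^2\ge\frac12\min(|k|^2,\sigma^{-2})$. For small $\sigma$, the
first term therefore dominates the second outside a fixed finite set of
frequencies. This gives
\begin{equation}\label{energy}
E'\le-cE+C\|e\|_0^2+C\sigma^{2\nu+6}.
\end{equation}

\emph{Step 4: Low frequencies.} By Taylor's formula, the symbol of $\mathcal L$
differs from its limit at $\sigma=0$ by $O(\sigma\langle k\rangle^3)$. So
equation \ref{err} implies
\begin{equation}\label{low}
\|\partial_te+\mathcal Me\|_0\le C\sigma\|e\|_m+C\sigma^{\nu+3}.
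\end{equation}
Take $c_1>0$ small compared with the decay rates in lemma \ref{decay} and
equation \ref{energy}. Put
\[
\omega(t)=e^{-c_1(t-t_0)}\sigma^{\nu+2}+\sigma^{\nu+3},\qquad
Y=\sup_t\|e(t)\|_m/\omega(t),
\]
where the supremum is over the interval on which our assumption holds. Lemma
\ref{decay} and equation \ref{low} give $\|e\|_0\le C(1+\sigma Y)\,\omega$.
Equation \ref{energy} then gives $Y\le C(1+\sigma Y)$, so $Y\le C$ for small
$\sigma$. Thus $\|e\|_m\le C\omega<\sigma^{\nu+1}$. The assumption of step 2
never fails, and all claims follow.
\end{proof}

\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Appendix D: The Finite Network and Proof of Theorem 2}

Call a solution $X(t)$ as in lemma \ref{tube}, with its shift included, a
\emph{reference solution}, and put $\tilde w=X^{-1}$. We compare the network with
a reference solution during epochs of fixed length. After each epoch, we absorb
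the smooth part of the error into a new reference solution. Put
\[
u_r=w_r-\tilde w(t,r),\qquad \delta=\max_r|u_r|+1/n .
\]

\emph{Step 1: Damping of a single neuron.} Let
$J(t,r)=\partial_xU(r,\tilde w(t,r))$. We substitute $v=x+\sigma y$ in equation
\ref{U} and differentiate. This gives
\[
J=-\sigma^{-2}QK\Sigma H+O(\sigma^{-1})=-\sigma^{-2}qH+O(\sigma^{-1}),
\]
where the leading term is evaluated for $X_0$. We have used that $QK\Sigma=qR$
for both rules. Now fix $\sigma$ so small that $\zeta\cdot J\zeta\le-|\zeta|^2$
for all $\zeta$. The fundamental matrix $\Psi(t,t_0,r)$ of $\dot\zeta=J\zeta$
then satisfies
\[
|\Psi|\le e^{-(t-t_0)},\qquad |\nabla_r\Psi|\le C_\sigma(t-t_0)e^{-(t-t_0)} .
\]
Choose $T\ge T_0$ so that $|\Psi u|_{1/2}\le\frac12|u|_{1/2}$ whenever
$t-t_0\ge T$. An epoch beginning at $t_0$ ends at the first $t_j\ge t_0+T$. From
now on, constants may depend on $\sigma$ and $T$, but not on $n$ or the epoch.

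\emph{Step 2: The mean step.} The neuron nearest to $X(v)$ has its weight within
$C\delta$ of $v$. So does the winner, and therefore $|s(v)-X(v)|\le C\delta$.

In equation \ref{slope}, we may replace $w_r$ by $\tilde w(r)$, by the symmetry
of the lattice. The resulting formula defines a function $\Gamma_n$ on $\R^d$
that equals $F_r$ on $A$. Comparing sums with integrals gives
$\|\Gamma_n-\Gamma\|_{C^1}\le C\delta$. Fix $\delta_1$ so that $\Gamma_n$ is
uniformly invertible for $\delta\le\delta_1$.

The conditional mean of $\triangle w_r$ is $\tau U_n(r,w_r)$, where $U_n$ is
given by equation \ref{U} with $s,\Gamma_n$ in place of $X,\Gamma$. For
$\delta\le\delta_1$, we thus have
\[
(U_n-U)(r,x)=\int D(r,v)(v-x)^\xi dv,\qquad
|D|+|\nabla_rD|\le C\delta\,e^{-c|v-\tilde w(r)|^2}.
\]
It follows that on the set $|x-\tilde w(r)|\le1$,
\begin{equation}\label{holder}
\|U_n-U\|_{C^{3/4}}\le C\delta .
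\end{equation}
For $\xi=1$, this is immediate. For $\xi=-1$ and $d=2$, it holds because a small
translation by $x'$ changes $y/|y|^2$ by $O(|x'|\log(1/|x'|))$ in local $L^1$
norm.

\emph{Step 3: The noise.} Let $M_r(j)$ be the sum of
$\triangle w_r-\tau_iU_n(r,w_r)$ over the steps $i<j$. We stop the process as
soon as $\delta>\delta_1$ or $\max_r|M_r|>n^{-2}$. Before this time, a step is at
most $C\epsilon_i$ for rule II, and at most
$C\epsilon_i/\operatorname{dist}(v-w_r,\Z^2)$ for rule I. In both cases, its
conditional moment of order $3/2$ is at most $C\epsilon_i^{3/2}$. The
Burkholder-Davis-Gundy inequality gives, for the stopped martingale,
\[
\mathbb E\sup_j|M_r(j)|^{3/2}\le C\sum_i\epsilon_i^{3/2}.
\]
Outside an event of probability $CNn^3\sum\epsilon_i^{3/2}$, we therefore have
$|M_r(j)|\le n^{-2}$ for all $r$ and $j$. We assume this from now on. We may also
assume that all $\tau_i\le n^{-2}$, since otherwise the theorem is trivial for
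large $C'$.

\emph{Step 4: One epoch.} Suppose that at the start $t_0$ of an epoch,
\begin{equation}\label{ind}
\|X-\bar X\|_m\le\sigma^{\nu+2},\qquad |u|_{1/2}\le1/n .
\end{equation}
This holds at time zero with $X=X_0(0)$ and $u=0$. During the epoch, up to and
including a possible stopping step,
\[
u_r(t_j)=u_r(t_0)+\sum_{t_0\le t_i<t_j}\tau_i
\big[U_n(r,w_r)-U(r,\tilde w(r))\big](t_i)+O(n^{-2}).
\]
The function $U$ has bounded second derivatives in $(r,x)$, and $U$ and $J$ are
Lipschitz in time. Equation \ref{holder} and Gronwall's inequality give
$\delta\le C/n$. For large $n$, the process is therefore not stopped.

The bracket equals $Ju_r+f_r+O(n^{-2})$, where $f_r=(U_n-U)(r,w_r)$. Since
$|w_r-w_{r'}|\le C|r-r'|$, equation \ref{holder} gives $|f|_{3/4}\le C/n$. A
lattice function of size $O(n^{-2})$ obeys the same bound. By variation of
constants,
\begin{equation}\label{split}
u(t_j)=\Psi(t_j,t_0,\cdot)\,u(t_0)+u',\qquad |u'|_{3/4}\le C/n .
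\end{equation}

\emph{Step 5: The new reference solution.} At the end of the epoch, extend $u'$
to the torus with a comparable H\"older norm, and put
$e'=\nabla X\,(u'\circ X)$. Mollifying $e'$ at a scale $\theta$ gives a function
$e''$ with
\[
\|e'-e''\|_{C^{1/2}}\le C\theta^{1/4}/n,\qquad \|e''\|_{H^m}\le C_\theta/n .
\]
We replace $X$ by $X-e''$. Its inverse is
$\tilde w+\nabla\tilde w\,(e''\circ\tilde w)+O_\theta(n^{-2})$, while
$u'=\nabla\tilde w\,(e'\circ\tilde w)$. By equation \ref{split} and the choice of
$T$, the new error satisfies
\[
|u|_{1/2}\le\frac1{2n}+\frac{C\theta^{1/4}}n+\frac{C_\theta}{n^{3/2}} .
\]
By lemma \ref{tube}, the new $X$ is within $\frac12\sigma^{\nu+2}+C_\theta/n$ of
$\bar X$. We choose first $\theta$ small and then $n$ large. This restores
condition \ref{ind}, which by induction holds for every epoch.

Equation \ref{split} now gives $|u|_{1/2}\le C/n$ at all times. Hence
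$|u|_1\le Cn^{-1/2}\le\sigma^2$ for large $n$. By lemmas \ref{flow} and
\ref{tube}, $\tilde w(t)$ is within $C(e^{-ct}+\sigma^2)$ of a shift of $w^*$ in
$C^1$, with constants independent of $\sigma$. This proves theorem 2.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item[] Bauer, H.-U., Der, R., \& Herrmann, M. (1996). Controlling the
magnification factor of self-organizing feature maps. {\sl Neural Computation},
8, 757--771.
\item[] Berman, R. J. (2020). The Sinkhorn algorithm, parabolic optimal transport
and geometric Monge-Amp\`ere equations. {\sl Numerische Mathematik}, 145,
771--836.
\item[] Brenier, Y. (1991). Polar factorization and monotone rearrangement of
vector-valued functions. {\sl Comm. Pure Appl. Math.}, 44, 375--417.
\item[] Cao, H.-D. (1985). Deformation of K\"ahler metrics to K\"ahler-Einstein
metrics on compact K\"ahler manifolds. {\sl Invent. Math.}, 81, 359--372.
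\item[] Claussen, J. C. (2005). Winner-relaxing self-organizing maps.
{\sl Neural Computation}, 17, 996--1009.
\item[] Cordero-Erausquin, D. (1999). Sur le transport de mesures p\'eriodiques.
{\sl C. R. Acad. Sci. Paris, S\'er. I}, 329, 199--202.
\item[] Cottrell, M., Fort, J.-C., \& Pag\`es, G. (1998). Theoretical aspects of
the SOM algorithm. {\sl Neurocomputing}, 21, 119--138.
\item[] Friedman, A. (1964). {\sl Partial Differential Equations of Parabolic
Type}. Prentice-Hall.
\item[] H\"ormander, L. (1985). {\sl The Analysis of Linear Partial Differential
Operators III}. Springer.
\item[] Kim, Y.-H., Streets, J., \& Warren, M. (2012). Parabolic optimal
transport equations on manifolds. {\sl Int. Math. Res. Notices}, 2012,
4325--4350.
\item[] Kitagawa, J. (2012). A parabolic flow toward solutions of the optimal
transportation problem on domains with boundary. {\sl J. Reine Angew. Math.},
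672, 127--160.
\item[] Kohonen, T. (1995). {\sl Self-Organizing Maps}. Springer.
\item[] Krylov, N. V. (1976). Sequences of convex functions and estimates of the
maximum of the solution of a parabolic equation. {\sl Siberian Math. J.}, 17,
226--236.
\item[] Lieberman, G. M. (1996). {\sl Second Order Parabolic Differential
Equations}. World Scientific.
\item[] Mer\'enyi, E., Jain, A., \& Villmann, T. (2007). Explicit magnification
control of self-organizing maps for ``forbidden'' data. {\sl IEEE Trans. on
Neural Networks}, 18, 786--797.
\item[] Ritter, H., \& Schulten, K. (1986). On the stationary state of Kohonen's
self-organizing sensory mapping. {\sl Biol. Cyb.}, 54, 99--106.
\item[] Serre, D. (2018). Divergence-free positive symmetric tensors and fluid
dynamics. {\sl Ann. Inst. H. Poincar\'e C}, 35, 1209--1234.
\item[] Strang, G. (1964). Accurate partial difference methods II: Non-linear
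problems. {\sl Numerische Mathematik}, 6, 37--46.
\item[] Taylor, M. E. (1991). {\sl Pseudodifferential Operators and Nonlinear
PDE}. Birkh\"auser.
\item[] van Hulle, M. M. (2000). {\sl Faithful Representations and Topographic
Maps}. Wiley.
\item[] Villmann, T., \& Claussen, J. C. (2006). Magnification control in
self-organizing maps and neural gas. {\sl Neural Computation}, 18, 446--469.
\item[] Zheng, Y., \& Greenleaf, J. F. (1996). The effect of concave and convex
weight adjustments on self-organizing maps. {\sl IEEE Trans. on Neural
Networks}, 7, 87--96.
\end{description}

\end{document}
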